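# Statistical-Query and Low-Degree Limits of Causal Set Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant Causal Set Covering Machines (ICSCM) search in polynomial time for the causal parents of a conjunctive or disjunctive target. We study what this speed costs in data. In our model, the target is a disjunction of $d$ independent rare features, with constant label noise. The rest of the $n=d^\beta$ features ($\beta>1$) are rare, conditionally independent children of the target. Their error rates are drawn at random in each of a fixed number $k$ of environments. Exhaustive search recovers the parents from $O(d\log n)$ samples. We give a polynomial-time algorithm that uses $O(m^\star\log n)$ samples, where

$$m^\star=d\cdot\min\{d,\ (n/d)^{2/(k+2)}\}.$$

We prove lower bounds that match it up to logarithmic factors in two restricted models of computation: statistical query algorithms making polynomially many queries, and sums of functions of $O(\log n)$ features. On instances of the same model, the first rule selected by ICSCM is a child with high probability whenever the sample size satisfies $d\log d\ll m\ll d\,n^{2/(k-1)}$.

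## 1 Introduction

Many traits can be triggered by any one of a large number of rare events, such as mutations. The trait in turn has effects, which are often measured alongside its causes. A rule-based model can predict well from either, but only the causes explain the trait.

Invariant causal prediction (Peters et al., 2016) separates the two by comparing environments, at the cost of a search over all subsets of features. Godon et al. (2023) observed that a conjunctive or disjunctive mechanism allows rules to be tested one at a time. Their algorithm, ICSCM, runs in polynomial time. They also suggest that its tests may be more powerful than those of subset search. Their simulations support this with up to 200 irrelevant features, but with two parents and one child.

In this work, we ask how far this approach can be improved when parents and children are both numerous. Two kinds of evidence are available. Invariance eliminates most children, but some resemble parents by chance in every environment. The survivors can be exposed by explaining away, which makes only the true parents dependent given the target. Balancing the two gives the threshold $m^\star$. With two environments, $m^\star=\min\{d^2,\sqrt{nd}\}$.

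**Contributions:** In the model of Section 2.1,

1. We prove that statistical query algorithms with sample-size parameter $m\le m^\star$ need $\exp(\Omega(\sqrt{m^\star/m}))$ queries (Theorem 3.3). We also prove that sums of functions of $D$ features fail when $d\le m\le c\,m^\star/D^3$ (Theorem 3.4).
2. We recover the parents in polynomial time from $O(m^\star\log n)$ samples (Theorem 3.6), and by exhaustive search from $O(d\log n)$ samples (Proposition 3.7).
3. We show that ICSCM can start with a child at sample sizes polynomially larger than $m^\star$ (Proposition 4.1).

The lower bounds rest on no conjecture. They concern the two stated classes, and are not lower bounds for all polynomial-time algorithms.

## 2 Background and Related Work

### 2.1 Problem setting

We observe $m$ independent copies of $(X,Y,E)\in\{0,1\}^n\times\{0,1\}\times[k]$. The $m$ values of a feature form its *column*. The pairs $(Y_t,E_t)$ are the *labels*, and the observations with a given label form a *stratum*. We work with disjunctions, and De Morgan's law transfers every statement to conjunctions.

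Fix $k\ge2$, $\eta\in(0,\frac12)$, $b>1$, $B\ge 8b/\eta$ and $\beta>1$. Let $n=\lfloor d^\beta\rfloor$ with $d\to\infty$. The positive constants $c$ and $C$ depend only on the fixed parameters and may change between lines. Put $I=[\frac1{Bd},\frac Bd]$.

**Assumption 2.1** (Parents). The environment $E$ is uniform on $[k]$, and there is an unknown set $A$ of $d$ parents. Given $E=e$, the $X_j$ with $j\in A$ are independent $\mathrm{Ber}(q_{j,e})$, where $q_{j,e}\in[\frac1{bd},\frac bd]$. The target $Y$ is $\bigvee_{j\in A}X_j$, flipped independently with probability $\eta$.

**Assumption 2.2** (Children). Given $X_A$, $Y=y$ and $E=e$, the other features are independent $\mathrm{Ber}(\theta_{j,y,e})$. The rates $\theta_{j,1,e}\in I$ are arbitrary. The error rates $\theta_{j,0,e}$ are then drawn once, independently and uniformly from $I$.

This is the causal structure simulated by Godon et al., with many parents, many children and no irrelevant features. Frequencies of order $1/d$ keep the disjunction from being almost constant.

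**Goal:** We aim to recover $A$ with high probability, meaning $1-o(1)$. Algorithms may use $d$ and the fixed parameters.

### 2.2 Invariant Causal Set Covering Machines

ICSCM adds an invariance check to the greedy algorithm of Marchand and Shawe-Taylor (2002). We need only its first step. For a disjunction, the rule $X_j$ creates the leaf $\{X_j=1\}$. The rule is admissible if a $\chi^2$ test does not reject independence of $Y$ and $E$ in that leaf. ICSCM selects the admissible rule of largest utility

$$\#\{t:X_{tj}=1,Y_t=1\}-p\cdot\#\{t:X_{tj}=1,Y_t=0\},$$

where $p>0$ is a hyperparameter. In our model every parent has an invariant leaf, and almost surely no child has one. The check is therefore exact at the population level.

### 2.3 Restricted models of computation

**Statistical queries.** A statistical query algorithm (Kearns, 1998) adaptively chooses functions $\varphi(x,y,e)\in[0,1]$. If $\varphi$ has mean $v$, the oracle $\mathrm{VSTAT}(m)$ may return any value within $\max\{1/m,\sqrt{v(1-v)/m}\}$ of $v$ (Feldman et al., 2017). This is the accuracy provided by $m$ samples. Each cell of a leaf's contingency table is one query, however many rules define the leaf.

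**Feature degree.** A function of the data has *feature degree* at most $D$ if it is a sum of arbitrary functions, each depending on the labels and on at most $D$ columns. This is coordinate degree (Hopkins, 2018; Kunisky, 2024), with whole columns as coordinates. The class contains all polynomials of degree $D$. It also contains all linear combinations of test statistics, p-values and test decisions for sets of at most $D$ features. The *risk* of $F=(F_1,\dots,F_n)$ is

$$\frac1d\sum_{j}\mathbb E\big(F_j-\mathbf 1\{j\in A\}\big)^2 .$$

The zero estimator has risk 1.

### 2.4 Hardness of invariant prediction and planted problems

The closest works on invariance are Gu et al. (2025) and Zhou et al. (2026). The first proves worst-case NP-hardness for linear invariant prediction. The second transfers an assumed hardness of sparse recovery to invariant subspace recovery. Neither treats the logical mechanisms for which ICSCM was designed. Our bounds hold for these mechanisms under random environment shifts, and they determine the exponent for each $k$.

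If the children are replaced by irrelevant features, the problem becomes noisy group testing. There, $O(d\log n)$ samples suffice in polynomial time (Scarlett and Cevher, 2018). In the noiseless case, Coja-Oghlan et al. (2022) give low-degree evidence for a constant-factor gap between efficient and exhaustive methods. With children, the gap becomes polynomial.

The parents form a negative spike in a conditional covariance matrix. The $d^2$ branch of $m^\star$ therefore parallels sparse PCA (Berthet and Rigollet, 2013; Brennan and Bresler, 2020). Our Proposition 3.7 borrows the idea of guessing part of the support from Holtzman et al. (2020) and Ding et al. (2024). Theorem 3.3 adapts the average-correlation argument of Feldman et al. (2017). Theorem 3.4 uses the dual-certificate method of Schramm and Wein (2022) and Sohn and Wein (2025), with a certificate that handles a negative spike and unbounded degree within each column.

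## 3 Limits of Causal Set Covering

Throughout, let

$$\delta=\tfrac12\sqrt{d/m^\star},\qquad N=n\delta^k .$$

Up to constants, $\delta$ is the relative accuracy to which $m^\star$ samples determine a rate, and $N$ counts the children that resemble a parent at that accuracy. We have $\delta\to0$ and $m^\star\le2^kN$, with equality when $m^\star<d^2$.

### 3.1 Explaining away

Write $\eta_0=\eta$, $\eta_1=1-\eta$ and $\pi_{y,e}=P(Y=y\mid E=e)$. Let $\lambda_{y,e}=\eta_y/\pi_{y,e}\in[\eta,1/\eta]$.

**Lemma 3.1** (Parents within a stratum). *Let $P^\circ_e$ be the law of $X_A$ given $E=e$. In stratum $(y,e)$, the law of $X_A$ is*

$$\lambda_{y,e}P^\circ_e(x)+(1-\lambda_{y,e})\mathbf 1\{x=0\},\tag{1}$$

*and it lies between $\eta P_e^\circ$ and $P_e^\circ/\eta$. Parent $j$ has rate $r_{j,y,e}=\lambda_{y,e}q_{j,e}\in[\frac8{Bd},\frac B{8d}]$. In stratum $(1,1)$, distinct parents have covariance in $[-C/d^2,-\gamma/d^2]$, where $\gamma=(1-2\eta)\exp(-2b)/b^2$.*

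*Proof.* By Bayes' rule, the law is $P_e^\circ(x)P(Y=y\mid X_A=x)/\pi_{y,e}$, which gives the two-sided bound. For $x\ne0$ this equals $\lambda_{y,e}P_e^\circ(x)$, and normalization gives (1). The rates follow, as does the covariance $-\lambda(\lambda-1)q_{i,e}q_{j,e}$. Finally,

$$\lambda_{1,e}-1=(1-2\eta)P_e^\circ(0)/\pi_{1,e}\ge(1-2\eta)\exp(-2b).\qquad\square$$

### 3.2 The hard distribution

Partition the features into $d$ blocks of size at least $\lfloor n/d\rfloor$. Attach to block $i$ any frequencies $q_{i,e}$ allowed by Assumption 2.1, and let $r_{i,y,e}$ be the corresponding rates. Let $\psi_r$ be the law of $\theta$ when $\operatorname{logit}\theta-\operatorname{logit}r$ is uniform on $[-\delta,\delta]$.

The prior $\Pi$ makes the following independent choices:

- One uniformly chosen feature of block $i$ is a parent, with frequencies $q_{i,e}$.
- Each child $j$ in block $i$ has $\theta_{j,1,e}\sim\psi_{r_{i,1,e}}$ and $\theta_{j,0,e}$ uniform on $I$.

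The learner knows $\Pi$. Under $\Pi$, the labels are independent of $A$ and $\theta$.

Let $\Psi_i=\bigotimes_{y,e}\psi_{r_{i,y,e}}$. Given the labels, let $Q_i=\bigotimes_t\mathrm{Ber}(r_{i,Y_t,E_t})$, which is the law of the parent's column in block $i$.

**Lemma 3.2** (Decoys).

*(a) Each $\psi_r$ above is supported on $[r\exp(-\delta),r\exp(\delta)]\subset I$. The law of the rate vector of a child in block $i$ is at least $(\delta/B^2)^k\,\Psi_i$.*

*(b) If $m\le m^\star$, then given any labels, the law of that child's column is at least $\exp(-B/4)(\delta/B^2)^k\,Q_i$.*

*(c) Mark each child independently with probability $\rho\ge c\delta^k$. Let $H_i$ consist of the parent and the marked children of block $i$. Given $H_1,\dots,H_d$, the parents are independent and uniform in these sets. With high probability, every $|H_i|$ is at least $g:=\rho\lfloor n/d\rfloor/2$. Moreover, $dg\ge cN$ and $g\ge d^{c}$.*

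*Proof.* (a) If the logit is shifted by $x$, then $\theta=r\exp(x)/(1-r+r\exp x)$, which lies between $r$ and $r\exp x$. The density of $\psi_r$ is $1/(2\delta\theta(1-\theta))\le Bd/\delta$. The uniform density on $I$ is at least $d/B$. We apply this comparison to each of the $k$ error rates.

(b) Suppose the column has $s$ ones in a stratum of size $m'$. The likelihood ratio of $\theta$ to $r$ on that stratum is

$$\exp(xs)\,(1-r+r\exp x)^{-m'}\ge\exp\big(xs-m'r(x+x^2)\big).$$

By Jensen's inequality, its average over $x$ is at least $\exp(-m'r\delta^2)$. The product over strata is at least $\exp(-mB\delta^2/d)\ge\exp(-B/4)$. Now use (a).

(c) Each choice of parent within $H_i$ gives the same joint probability. Also, $|H_i|$ dominates a binomial variable of mean $2g$, so $P(\min_i|H_i|<g)\le d\exp(-g/4)$. Finally, $g\ge cN/d\ge cm^\star/d$, which grows as a power of $d$. $\square$

We write $H=\bigcup_iH_i$ and $h_j=1/|H_i|$ for $j\in H_i$. Thus $\sum_{j\in H}h_j=d$.

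*Remark.* The prior does not exploit unfaithfulness. An independence not implied by the graph is a nontrivial polynomial condition on $(q,\theta)$. To violate it, keep one open path, using fair coins, copies of $Y$ or $\mathbf 1\{E=1\}$, and their parity, and set all unneeded features to 0. Hence, as in Meek (1995), for almost every $q$ the distribution is $\Pi$-almost surely faithful.

### 3.3 Statistical queries

**Theorem 3.3** (Query lower bound). *Let $m\le m^\star$ and draw the instance from $\Pi$. Consider a possibly randomized algorithm that makes $M$ adaptive queries to $\mathrm{VSTAT}(m)$ and outputs a set $\hat A$ of at most $d$ features. There is a valid way to answer the queries such that*

$$\mathbb E\,|\hat A\cap A|/d\ \le\ 4M\exp\big(-c\sqrt{m^\star/m}\big)+o(1).$$

*In particular, polynomially many queries fail when $m=o(m^\star/\log^2n)$.*

The oracle will answer according to an average over parent sets. Its answers may reveal that parents exist, but they do not depend on which candidates are the parents.

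*Proof.* By Lemma 3.2(a), we may generate the rates by marking each child with probability $(\delta/B^2)^k$ and drawing the rates of marked children from $\Psi_i$. Give each parent a fictitious rate vector, also drawn from $\Psi_i$. Condition on $H$ and on all $n$ rate vectors, and assume that $|H_i|\ge g$ for all $i$. The parents remain independent and uniform in the $H_i$.

Let $P_A$ be the law of one observation, and let $\bar P=\mathbb E_AP_A$. Let $R$ be the law with the same labels in which all features are conditionally independent with rates $\theta$. Put $L_A=dP_A/dR$ and $\bar L=\mathbb E_AL_A$. The oracle answers $\bar v=\bar P\varphi$ whenever this is valid, and gives the true mean otherwise. Fix a query $\varphi$ and define

$$\tau^2=\frac{\bar v(1-\bar v)+1/m}{3m}.$$

**Step 1: $\operatorname{Var}_R\varphi\le Cm\tau^2$.** Lemma 3.1 gives $L_A\ge\eta\exp(-2b)\,(bB)^{-\sum_{j\in A}x_j}$. By Jensen's inequality, $\bar L\ge c\,(bB)^{-Z}$, where $Z=\sum_{j\in H}h_jx_j$.

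Since $gh_j\le1$ and all rates are at most $B/d$, we have $\mathbb E_R\exp(gZ)\le\exp(2gB)$. Thus $R(Z>2B+1)\le\exp(-g)\le1/m$. It follows that $R\varphi\le C\bar v+1/m$, and likewise $1-R\varphi\le C(1-\bar v)+1/m$. The variance is at most $\min\{R\varphi,1-R\varphi\}$, which proves the claim.

**Step 2: invalid answers force a large distance.** Suppose $\bar v$ is invalid for $A$. Put $v=P_A\varphi$ and $\Delta=|v-\bar v|$. Then $m\Delta^2$ exceeds each of $v(1-v)$, $\Delta$ and $1/m$. Since $\bar v(1-\bar v)\le v(1-v)+\Delta$, we get $\Delta\ge\tau$.

Let $\mathcal B=\{A:P_A\varphi-\bar v\ge\tau\}$, and suppose it has probability $u>0$. Put $L_{\mathcal B}=\mathbb E[L_A\mid A\in\mathcal B]$. By Cauchy–Schwarz, $\tau^2\le\operatorname{Var}_R\varphi\cdot\|L_{\mathcal B}-\bar L\|_R^2$. Step 1 then gives

$$\|L_{\mathcal B}-\bar L\|_R^2\ge c/m.\tag{2}$$

**Step 3: the distance is small unless $u$ is tiny.** In each stratum, expand $L_A$ in the orthonormal basis $\prod_{j\in J}(x_j-\theta_j)/\sqrt{\theta_j(1-\theta_j)}$. By (1), the coefficient of $J$ is $\mathbf 1\{J\subseteq A\}\,c_J$, where

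$$c_J=\frac{\lambda\prod_{j\in J}(q_j-\theta_j)+(1-\lambda)\prod_{j\in J}(-\theta_j)}{\prod_{j\in J}\sqrt{\theta_j(1-\theta_j)}}$$

and $q_j$ is the frequency attached to the block of $j$. For a suitable $w=C/d$, we have $c_J^2\le w^{|J|}$ for all nonempty $J\subseteq H$. For singletons, $|\lambda q_j-\theta_j|\le\delta B/d$ gives the better bound $c_J^2\le\delta^2w$.

Let $A'$ be an independent copy of $A$, and put $s=|A\cap A'|$ and $f=\mathbf 1_{\mathcal B}/u-1$. The coefficient of $J$ in $L_{\mathcal B}-\bar L$ is $c_J\,\mathbb E[f(A)\mathbf 1\{J\subseteq A\}]$. Parseval's identity and the bounds on $c_J^2$ give

$$\|L_{\mathcal B}-\bar L\|_R^2\le\mathbb E[f(A)f(A')\Phi(s)],\qquad \Phi(s)=(1+w)^s-1-ws+\delta^2ws .$$

Given either $A$ or $A'$, the overlap $s$ is a sum of independent $\mathrm{Ber}(1/|H_i|)$ variables, with mean $\bar s\le d/g$. The right-hand side therefore equals $\mathbb E_{\mathcal B}\Phi(s)-\mathbb E\Phi(s)$, where $\mathbb E_{\mathcal B}$ conditions on $A,A'\in\mathcal B$.

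On $[0,d]$ we have $0\le\Phi''\le C/d^2$, and $\Phi'(0)\le\delta^2w$. Jensen's inequality and Taylor's formula at $\bar s$ yield

$$\|L_{\mathcal B}-\bar L\|_R^2\le\Phi'(\bar s)\,\mathbb E_{\mathcal B}(s-\bar s)+\frac C{d^2}\mathbb E_{\mathcal B}(s-\bar s)^2,\qquad \Phi'(\bar s)\le\delta^2w+\frac{C\bar s}{d^2}.$$

Put $t=\log(2/u)$. For the first moment,

$$0\le\mathbb E_{\mathcal B}(s-\bar s)=\sum_{j\in H}\big(P(j\in A\mid\mathcal B)-h_j\big)^2\le2t .$$

The last step applies Pinsker's inequality in each block. The relative entropies of the block marginals sum to at most that of the joint law, which is $\log(1/u)$.

For the second moment, Bernstein's inequality gives $P(|s-\bar s|\ge\sqrt{2\bar sx}+x)\le2\exp(-x)$. Conditioning multiplies this by at most $u^{-2}$. Integrating, $\mathbb E_{\mathcal B}(s-\bar s)^2\le C(\bar st+t^2)$. Altogether,

$$\|L_{\mathcal B}-\bar L\|_R^2\le C\Big(\frac{t\delta^2}d+\frac t{dg}+\frac{t^2}{d^2}\Big)\le\frac{Ct^2}{m^\star}.$$

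Comparison with (2) gives $u\le2\exp(-c\sqrt{m^\star/m})$. The same bound holds for deviations of the opposite sign.

**Step 4: adaptivity.** Run the algorithm with every query answered by $\bar P$. The queries and output of this run are independent of $A$, so the output contains at most $d/g=o(d)$ parents in expectation. The real run differs only if one of these $M$ answers is invalid. A union bound finishes the proof. $\square$

### 3.4 Low feature degree

A statistical query reads all features of one observation. Our second bound concerns functions that read a few features of all observations.

**Theorem 3.4** (Degree lower bound). *There is $c>0$ such that, under $\Pi$, every estimator whose coordinates have feature degree at most $D$ has risk at least $1-o(1)$ in each of the following cases:*

*(i) $d\le m\le c\,m^\star/D^3$;*

*(ii) $\beta\ge4+k/2$ and $d\le m\le c\,d^2/D$.*

The proof builds a random variable of small norm that correlates with every low-degree function exactly as the indicator of a parent does.

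*Proof.* In case (ii), $N\ge2^{-k-1}d^4$ and $D\le cd$. Both cases therefore give $m\le m^\star$ and

$$d\le m\le c'\min\{d^2/D,\ N/D^3\},\tag{3}$$

where $c'$ can be made as small as we wish by decreasing $c$.

Condition on the labels. By Lemma 3.2(b), we may mark children so that marked columns have law $Q_i$. Condition also on $H$ and on the columns outside $H$. This does not raise the feature degree. Assume that $|H_i|\ge g$ for all $i$. By (3), $D^3\le g$.

For $j\in H_i$, put $r_{tj}=r_{i,Y_t,E_t}$ and $\xi_{tj}=X_{tj}/r_{tj}-1$. For a set of entries $\alpha\subseteq[m]\times H$, let $V(\alpha)$ be its set of columns, and let $\alpha[S]$ be its part in the columns $S$. Define

$$\xi^\alpha=\prod_{(t,j)\in\alpha}\xi_{tj},\qquad \nu_\alpha=\prod_{(t,j)\in\alpha}\frac{1-r_{tj}}{r_{tj}}\ge(d/B)^{|\alpha|}.$$

The monomials with $|V(\alpha)|\le D$ span the functions of feature degree at most $D$. All entry sets below satisfy this restriction.

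By (1), a product of the $\xi_{tj}$ over $s$ parents in row $t$ has mean

$$\mu_t(s)=\lambda(1/\lambda-1)^s+(1-\lambda)(-1)^s,\qquad\lambda=\lambda_{Y_t,E_t}.$$

Thus $\mu_t(0)=1$, $\mu_t(1)=0$ and $|\mu_t(s)|\le L^s$, where $L=2/\eta^2$. Let $\mu(\alpha)=\prod_t\mu_t(s_t)$, where $s_t$ counts the entries of $\alpha$ in row $t$. Then $\mathbb E[\xi^\alpha\mid A]=\mathbf 1\{V(\alpha)\subseteq A\}\mu(\alpha)$.

**Step 1: the certificate.** Fix $o\in H$ and set

$$U=\sum_\alpha\frac{K_\alpha}{\nu_\alpha}\,\xi^\alpha\,\mathbf 1\{V(\alpha)\cap A=\emptyset\}.$$

Given $A$, the $\xi_{tj}$ with $j\notin A$ are centered, mutually independent, and independent of the parents. Hence $\mathbb EU^2\le\sum_\alpha K_\alpha^2/\nu_\alpha$. For the same reason, the identity $\mathbb E[\xi^\alpha U]=\mathbb E[\xi^\alpha\mathbf 1\{o\in A\}]$ reads, with $V=V(\alpha)$,

$$\sum_{S\subseteq V}K_{\alpha[S]}\,P(V\setminus A=S)\,\mu(\alpha[V\setminus S])=P(V\cup\{o\}\subseteq A)\,\mu(\alpha).\tag{4}$$

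The coefficient of $K_\alpha$ is $P(V\cap A=\emptyset)\ge1-D/g\ge\frac12$. We can therefore define $K_\alpha$ by (4), by induction on $|V|$, starting from $K_\emptyset=h_o$. Every $F_o$ of feature degree at most $D$ then satisfies

$$\mathbb E(F_o-\mathbf 1\{o\in A\})^2=\mathbb EF_o^2-2\,\mathbb E[F_oU]+h_o\ge h_o-\mathbb EU^2.\tag{5}$$

**Step 2: most coefficients vanish.** First, $K_\alpha=0$ if some row of $\alpha$ has exactly one entry. In that case the right-hand side of (4) is zero. Each term with $S\ne V$ is also zero, because the lone entry lies either in $\alpha[S]$, where induction applies, or in $\alpha[V\setminus S]$, where $\mu$ vanishes.

Next, join two columns of $V\cup\{o\}$ if they lie in the same block or have entries of $\alpha$ in the same row. We claim that $K_\alpha=0$ unless this graph is connected.

Suppose it is not. Let $\alpha'$ be the part of $\alpha$ in the component of $o$, and let $\alpha''\ne\emptyset$ be the rest. Terms of (4) in which $S\ne V$ meets $V(\alpha'')$ vanish by induction. The columns $V(\alpha'')$ share no block with the component of $o$, and $\alpha''$ shares no row with $\alpha'$. The terms with $S\subseteq V(\alpha')$ therefore sum to $P(V(\alpha'')\subseteq A)\mu(\alpha'')$ times the left-hand side of (4) for $\alpha'$. This product equals the right-hand side of (4) for $\alpha$. The remaining term, $S=V$, must be zero.

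**Step 3: the size of a coefficient.** Write $h(S)=\prod_{j\in S}h_j$, so that $P(S\subseteq A)\le h(S)$. With $s=|V|$, we claim that

$$|K_\alpha|\le6^ss!\;h(V\cup\{o\})\,L^{|\alpha|}.\tag{6}$$

This holds for $s=0$. For $s\ge1$, use (4) together with $h(S\cup\{o\})h(V\setminus S)\le h(V\cup\{o\})$. The induction then reduces to

$$2\Big(1+\sum_{i<s}\binom si6^ii!\Big)\le2\cdot6^ss!\Big(\tfrac16+\exp\tfrac16-1\Big)\le6^ss!\,.$$

**Step 4: summation.** Put $w=BL^2/d$. For each $\alpha$, write $W=V(\alpha)\cup\{o\}$ and $|W|=v+1$, so that $v\le D$. By (6),

$$\mathbb EU^2\le\sum_{\alpha:\,K_\alpha\ne0}(6D)^{2v+2}\,h(W)^2\,w^{|\alpha|}.$$

Only $\alpha=\emptyset$ contributes when $v=0$. For $v\ge1$, order $W$ starting from $o$, so that each later column $j$ is joined to an earlier one. We record one such link for each $j$, and charge it $h_j^2$ times a factor $w$ for each entry that it introduces. The $h_j^2$ sum to at most $1/g$ in each block. There are three kinds of link:

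- **Same block as an earlier column.** We record $j$. The total weight is at most $D/g$.
- **A row used by an earlier link.** We record $j$ and the row, and introduce the entry of $j$ in it. The total weight is at most $Dw\cdot d/g$.
- **A new row.** We record $j$, the row and the earlier column, and introduce both entries. The total weight is at most $mDw^2\cdot d/g$.

No entry is introduced twice. Since $m\ge d$, the three weights sum to at most $CDm/N$.

It remains to specify the other entries of $\alpha$. In each of the at most $v$ rows used by links, they form a subset of $W$. These subsets have total weight at most $(1+w)^{v+1}$. In every other row, they form a subset of size different from 1. These have total weight

$$(1+w)^{v+1}-(v+1)w\le1+(v+1)^2w^2,$$

because $(v+1)w\le1$ by (3). The product over all rows is at most $\exp\big(v(2wD+4mw^2D)\big)\le\exp(v)$, again by (3). Therefore

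$$\mathbb EU^2\le36D^2h_o^2\sum_{v\ge0}\big(CD^3m/N\big)^v\le72D^2h_o^2\le72\,g^{-1/3}h_o .$$

Insert this in (5) and sum over $o\in H$. The conditional risk is at least $1-72g^{-1/3}$. Lemma 3.2(c) completes the proof. $\square$

### 3.5 A matching algorithm

From a batch of $m$ observations, form $\lfloor\eta m/(4k)\rfloor$ disjoint pairs $(X,X')$ in stratum $(1,1)$. This is possible except with probability $\exp(-cm)$, and otherwise we set the statistics below to zero. Write $\Delta=X-X'$, and let $T_{ij}$ be the average of $-\Delta_i\Delta_j/2$ over the pairs. Define

$$T_j(S)=\sum_{i\in S\setminus\{j\}}T_{ij},\qquad t_j(S)=-\sum_{i\in S\setminus\{j\}}\operatorname{Cov}(X_i,X_j\mid Y=E=1).$$

For a child, $t_j(S)=0$. For a parent, Lemma 3.1 gives $t_j(S)\ge\gamma\,|(S\cap A)\setminus\{j\}|/d^2$.

**Lemma 3.5** (Concentration). *Fix the rates, a feature $j$ and a set $S$ with $|S|\le s$. For $1\le\ell\le\min\{s,d\}$ and $0<\varepsilon\le1$,*

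$$P\big(|T_j(S)-t_j(S)|>\varepsilon\ell/d^2\big)\le3\exp\big(-c\,\varepsilon^2m\ell^2/(sd^2)\big).$$

*Proof.* By Lemma 3.1, the law of a pair is at most $\eta^{-2}$ times a product law $P^\circ$ whose rates are at most $B/d$. Put $\Sigma=\sum_{i\in S\setminus\{j\}}\Delta_i$, $\sigma^2=2Bs/d$ and $\kappa=\max\{1,\sigma\}$. Under $P^\circ$ the $\Delta_i$ are independent and symmetric, so

$$\mathbb E^\circ\cosh(\Sigma/\kappa)\le\exp(\sigma^2/\kappa^2)\le1+2\sigma^2/\kappa^2 .$$

For integers $r\ge2$ we have $|x|^r/r!\le2(\cosh x-1)$. Since $P^\circ(\Delta_j\ne0)\le2B/d$, it follows that

$$\mathbb E|\Delta_j\Sigma|^r\le C\,r!\,(s/d^2)\,\kappa^{r-2}.$$

Under this moment condition, Bernstein's inequality (Boucheron et al., 2013, Corollary 2.11) bounds the probability of a deviation $\tau$ by $2\exp\big(-cm\tau^2/(s/d^2+\kappa\tau)\big)$. Take $\tau=\varepsilon\ell/d^2$. Since $\ell\le\min\{s,\sqrt{sd}\}$, we have $\kappa\ell\le Cs$, and the bound follows. $\square$

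Algorithm 1 first screens the features by invariance. It then tests each feature against the sum of all survivors, which pools many small covariances.

> **Algorithm 1: Screen and correlate**
>
> **If** $m^\star=d^2$, **output** $\{j:T_{ij}\ge\gamma/(2d^2)\text{ for some }i\ne j\}$.
>
> **Otherwise**, split the sample in half. For each $a$ in a grid on $[0,\frac12]$ of spacing $\delta/b$:
>
> 1. Let $W_{j,e}(a)$ be the mean of $\mathbf 1\{E=e\}X_j(\mathbf 1\{Y=0\}-a)$ on the first half.
> 2. Let $S(a)=\{j:|W_{j,e}(a)|\le2\delta/d\text{ for all }e\}$.
> 3. Using the second half, select every $j$ with $T_j(S(a))\ge\gamma/(4d)$.
>
> **Output** all selected features.

**Theorem 3.6** (Attainment). *Under Assumptions 2.1 and 2.2:*

*(a) If $m\ge Cm^\star\log n$, Algorithm 1 outputs $A$ with high probability, in time $O(mn^2)$.*

*(b) Under $\Pi$, if $m\ge m^\star d^{\varepsilon}$ for a fixed $\varepsilon>0$, some estimator of bounded feature degree has risk $o(1)$.*

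*Proof.* **Case 1: $m^\star=d^2$.** Apply Lemma 3.5 with $s=\ell=1$. Except with probability $3n^2\exp(-cm/d^2)$, the pairs that pass the threshold are exactly the pairs of parents. This proves (a). For (b), take $F_j=(d-1)^{-1}\sum_{i\ne j}\mathbf 1\{T_{ij}\ge\gamma/(2d^2)\}$. It has feature degree 2 and is at most $n$. It equals $\mathbf 1\{j\in A\}$ except with superpolynomially small probability.

**Case 2: $m^\star<d^2$.** Each $W_{j,e}(a)$ combines two empirical frequencies of events of probability at most $B/d$. By Bernstein's inequality, all the $W_{j,e}(a)$ lie within $\delta/d$ of their means, except with probability $Cn\exp(-cm/m^\star)$.

For a parent, the mean is $q_{j,e}(\eta-a)/k$. Hence $A\subseteq S(a)$ when $|a-\eta|\le\delta/b$. For a child, the mean is

$$\big[(1-a)\pi_{0,e}\theta_{j,0,e}-a\,\pi_{1,e}\theta_{j,1,e}\big]/k .$$

A child can therefore survive only if each of its $k$ error rates falls in a prescribed interval of length $C\delta/d$. This has probability at most $C\delta^k$, independently across children. So $|S(a)|\le d+CN\le Cm^\star$ at every grid point, except with probability $\exp(-cN)$.

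Now apply Lemma 3.5 to the second half, with $s=Cm^\star$ and $\ell=d$. With high probability, every $T_j(S(a))$ is within $\gamma/(5d)$ of $t_j(S(a))$. Thus no child is ever selected. At the grid point nearest $\eta$, each parent has $t_j(S(a))\ge\gamma/(2d)$ and is selected. This proves (a).

For (b), let $t_j^\ast\ge\gamma/(2d)$ be the value of $t_j(A)$ when $j$ is a parent. Under $\Pi$, it depends only on the block of $j$. Put

$$F_j=\big(T_j(S(\eta))/t_j^\ast\big)^v,\qquad v=\lceil3\beta/\varepsilon\rceil .$$

Since $T_j(S(\eta))=\sum_{i\ne j}\mathbf 1\{i\in S(\eta)\}T_{ij}$, the feature degree is at most $v+1$. The screening bounds also hold at $a=\eta$. By Lemma 3.5, the ratio defining $F_j$ is within $Cd^{-\varepsilon/3}$ of $\mathbf 1\{j\in A\}$ for all $j$, except with superpolynomially small probability. Then $F_j=1+o(1)$ for parents and $F_j=O(1/n)$ for children. On the exceptional event, $|F_j|\le n^{O(1)}$. The risk is therefore $o(1)$. $\square$

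Theorems 3.4 and 3.6(b) show that $m^\star$ has exactly the right exponent for estimators of bounded feature degree.

### 3.6 Trading time for samples

The parents are determined by the data well below $m^\star$.

**Proposition 3.7** (Exhaustive search). *Let $2\le\ell\le d$ and $m\ge C(d^2/\ell)\log n$. For any child rates in $I$, the set $A$ can be recovered with high probability in time $m\,n^{\ell+O(1)}$. In particular, $O(d\log n)$ samples suffice.*

*Proof.* Split the sample into three batches.

On the first, form the set $\{j:T_j(S_0)\ge\gamma\ell/(4d^2)\}$ for every $S_0$ of size $\ell$. Keep those of size $d$ as candidates. Lemma 3.5, applied to one fixed $S_0\subseteq A$, shows that $A$ is a candidate with high probability.

On the second, estimate $\Gamma(S)=\sum_{j\in S}t_j(S)$ for each candidate $S$. One pair gives the unbiased estimate $-\frac12\sum_{i\ne j\in S}\Delta_i\Delta_j$. Its absolute value is at most $\big(\sum_{i\in S}(X_i+X_i')\big)^2$, so comparison with $P^\circ$ shows that its variance is $O(1)$. A median of means therefore has error at most $\gamma/8$, except with probability $\exp(-cm)$. Since $m\ge Cd\log n$, a union bound covers all of the at most $n^\ell$ candidates.

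Now $\Gamma(A)\ge\gamma/2$ and $\Gamma(S)\le C|S\cap A|^2/d^2$. The candidate $S$ with the largest estimate thus contains at least $c_0d$ parents, for a constant $c_0>0$.

On the third batch, output $\{j:T_j(S)\ge\gamma c_0/(4d)\}$. By Lemma 3.5, this is $A$ with high probability. $\square$

For $\beta\ge4+k/2$, the number $\ell\approx(d^2/m)\log n$ of guessed parents matches the degree bound of Theorem 3.4(ii) up to a logarithmic factor.

## 4 Comparison with ICSCM

**Proposition 4.1** (First rule of ICSCM). *Draw the instance from $\Pi$, with $q_{i,e}=(1+o(1))\,\bar q_e/d$ uniformly in $i$, for constants $\bar q_e$. Run ICSCM on the rules $X_1,\dots,X_n$, with a fixed $p>0$ and Pearson's test at a fixed level in $(0,1)$. If $m/(d\log d)\to\infty$ and $m=o(d\,n^{2/(k-1)})$, then with high probability the first selected rule is a child.*

*Proof.* Put $z=m/d$. For a child $j$ in block $i$, define $u_e$ by

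$$\theta_{j,0,e}/r_{i,0,e}=u_e\,\theta_{j,1,e}/r_{i,1,e}.$$

With probability at least $cz^{-(k-1)/2}$, we have $u_1\in[\frac13,\frac12]$ and $|u_e-u_1|\le z^{-1/2}$ for all $e$. Consider such a child. Since $\pi_{y,e}r_{i,y,e}=\eta_yq_{i,e}$, the expected counts in its leaf are within $O(\sqrt z)$ of the table

$$\Lambda_{1,e}=(1-\eta)\,\frac{m\,q_{i,e}\,\theta_{j,1,e}}{k\,r_{i,1,e}},\qquad\Lambda_{0,e}=\frac{\eta u_1}{1-\eta}\,\Lambda_{1,e}.$$

This table has rank one, and its entries are of order $z$.

With high probability, all stratum sizes are within a factor $1\pm z^{-1/2}$ of their means. Condition on such labels. The $2k$ counts are then independent binomials, with variances of order $z$ and means within $O(\sqrt z)$ of $\Lambda$. Fix $\varepsilon>0$. By the Berry–Esseen theorem, all counts lie within $\varepsilon\sqrt z$ of $\Lambda$ with probability bounded away from zero.

The map from a table to its fitted table under independence fixes $\Lambda$ and is $O(1)$-Lipschitz near it. Pearson's statistic is therefore $O(\varepsilon^2)$, and the rule is admissible if $\varepsilon$ is small. The children are independent given $A$ and the labels, and $nz^{-(k-1)/2}\to\infty$. So with high probability some child has all these properties.

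Put $\bar q=\frac1k\sum_e\bar q_e$. Since $\theta_{j,1,e}/r_{i,1,e}\to1$, this child has utility at least $z\bar q\,(1-\eta-p\eta/2-o(1))$. By Chernoff's bound and $z/\log d\to\infty$, every parent has utility $z\bar q\,(1-\eta-p\eta+o(1))$. Hence no parent is selected first. $\square$

We do not analyze the optional pruning step of ICSCM, whose guarantee presupposes that no child has been selected. Table 1 collects the bounds.

**Table 1:** Sample sizes in our model, up to logarithmic factors.

| Method | $k$ environments | Two environments |
|---|---|---|
| Exhaustive search (sufficient) | $d$ | $d$ |
| Algorithm 1 (sufficient) | $m^\star$ | $\min\{d^2,\sqrt{nd}\}$ |
| Polynomially many statistical queries, or logarithmic feature degree (necessary) | $m^\star$ | $\min\{d^2,\sqrt{nd}\}$ |
| ICSCM (starts with a child up to) | $d\,n^{2/(k-1)}$ | $d\,n^2$ |

## 5 Conclusion

This work located the sample threshold of causal set covering for a noisy disjunction of rare features observed among many of its effects. Combining invariance with explaining away succeeds in polynomial time with far fewer samples than ICSCM needs to choose its first rule correctly. Neither polynomially many statistical queries nor estimators of logarithmic feature degree can gain a further polynomial factor, although exhaustive search can. Adding environments lowers $m^\star$ towards $d$, but no fixed number of them removes the gap.

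Both lower bounds are for restricted classes, and extending them to all polynomial-time algorithms under a standard hardness assumption is left open. It would also be useful to close the logarithmic gaps and to find algorithms that tolerate dependence among the children.
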